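\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\OV}{\mathcal V}
\newcommand{\Vbar}{\overline{\mathcal V}}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Phys}{\mathcal P}
\newcommand{\aL}{a_{\mathsf L}}
\newcommand{\vL}{v_{\mathsf L}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\abar}{\bar a}
\newcommand{\tlo}{\underline\theta}
\newcommand{\thi}{\overline\theta}

\title{A discontinuous time-to-collision feedback: a short proof of impact
prevention and of uniqueness through nondegenerate grazing}
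\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the well-posedness and safety theorem of Nick Zinat
Matin, Yeo, and Delle Monache for an optimal-velocity follower with
time-to-collision feedback. The theorem concerns a finite horizon, one
prescribed leader with bounded measurable acceleration and admissible speed,
and physical initial data. Filippov solutions exist up to the horizon or a
contact, and every contact has zero relative velocity. A solution that meets
only nondegenerate grazing states is a Carath\'eodory solution and is unique.
We write all solutions as solutions of one damped equation with a measurable
scalar gain. Safety then follows from one differential inequality, and
crossing of the grazing set from the chain rule. Uniqueness through a crossing
follows by computing the area between the graphs of two predicted contact
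times with the order of integration reversed. The square-root singularity of
the collision time is never estimated.
\end{abstract}

\noindent\textbf{Keywords.} Time-to-collision; car-following dynamics; grazing;
Filippov solutions; uniqueness

\noindent\textbf{MSC codes.} 34A36, 34A12, 93C15

\section{Introduction and related work}

In the optimal velocity model \cite{Bando}, a vehicle relaxes toward a speed
determined by its gap to the leader. Nick Zinat Matin, Yeo, and Delle Monache
\cite{MYD} add the acceleration $\beta V/\tau^2$, where $V$ is the relative
velocity and $\tau$ is the time-to-collision (TTC) predicted by the model
without this term. If the predicted gap touches zero tangentially, a small
change of state can create or remove a predicted contact. At such
\emph{grazing} states the feedback can jump.

\paragraph{The theorem and its original proof.}
The main theorem of \cite[Section~3]{MYD} gives existence and impact prevention
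for all physical initial data, and uniqueness when the grazing states that are
met are nondegenerate. We know of no proof other than the original one. There,
impact prevention and a parabolic bound near contact are obtained by two
separate arguments. Crossing is deduced from finite differences of
predictions, perturbation bounds for fundamental solutions, and a minimum-gap
function. Uniqueness uses the location of the minimum to derive a Lipschitz
coefficient of order $(t-t_0)^{-1/2}$ after a crossing at time $t_0$, followed
by a singular Gr\"onwall inequality. A further lemma handles Carath\'eodory
competitors.

\paragraph{Discontinuous equations and transversality.}
Local existence for measurable, locally bounded fields is classical
\cite{Filippov}. Uniqueness criteria that combine transversality with
Lipschitz conditions on the two sides of an interface appear in
\cite{Bothe,LPRL}. In the present model, the field has a square-root
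singularity on one side of the grazing set. Closer to our approach is
Bressan's uniqueness theorem for fields of bounded directional variation
\cite{Bressan}; see also \cite{BressanShen}. We borrow from that work the idea
of estimating an irregular term only after integrating it along transversal
trajectories, but use none of its results.

\paragraph{Differentiating a prediction.}
The derivative of a nominal flow along a perturbed trajectory is given by
Alekseev's nonlinear variation-of-constants formula \cite{Alekseev}. The same
computation underlies predictive control barrier functions
\cite[Lemma~3]{BP}. Our identity \eqref{E:drift} is an instance of it.

\subsection*{Contributions}
We prove the full theorem of \cite{MYD} (Theorem~\ref{T:main} below), with the
same hypotheses and the same barrier constant. Four steps account for the
simplification.
\begin{itemize}[leftmargin=0.2in]
\item \textbf{One solution class.} Filippov and Carath\'eodory solutions both
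satisfy $\dot V=g-kV$ with a measurable gain $k$ (Lemma~\ref{L:gain}). No later
estimate involves set-valued maps, and the two notions need not be compared
at grazing.
\item \textbf{One safety inequality.} A differential inequality for $V^2/X$,
where $X$ is the gap, gives the parabolic bound. Impact prevention is an
immediate consequence (Proposition~\ref{P:safety}).
\item \textbf{Crossing by an exact identity.} Written in terms of the follower
speed, the prediction flow is $C^1$ in all its arguments, including the
initial time. The chain rule then replaces the finite-difference and
minimum-gap analysis (Lemma~\ref{L:crossing}).
\item \textbf{Uniqueness by an area estimate.} Near a nondegenerate graze, the
predicted gap has small slope in the prediction time, but its slope in the
current time is bounded away from zero. Integrating first in the current time
avoids the singularity altogether (Proposition~\ref{P:unique}).
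\end{itemize}
Several ingredients come from \cite{MYD} and are proved again here: the
stability of transversal contacts, the stopping-distance bound
\eqref{E:stop}, the observation that the feedback has the same sign on both
sides of the grazing set, and the restart of a prediction after a graze.
Beyond elementary analysis, we use only differentiable dependence on initial
data and Filippov's local existence theorem. Both are stated where they are
needed.

\section{The TTC feedback model}

\subsection{Setting}
Fix a horizon $T>0$, and put $\OV(x)=\tanh(x-2)+\tanh2$ and $\Vbar=1+\tanh2$.
The function $\OV$ is smooth, increasing and Lipschitz, with $\OV(0)=0$ and
$|\OV|\le\Vbar$.

\begin{assumption}[Standing assumptions]\label{A:standing}
We have $\alpha,\beta>0$, $\vmax\ge\Vbar$ and $\aL\in L^\infty(0,T)$. The
leader speed $\vL(t)=\vL(0)+\int_0^t\aL$ lies in $[0,\vmax]$ for $t\in[0,T]$.
\end{assumption}

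We choose a representative of $\aL$ bounded everywhere by $\|\aL\|_\infty$ and
extend it by zero to $\RR$. This extends $\vL$ by constants. Set
\[
\abar=\|\aL\|_\infty+\alpha(\Vbar+\vmax+1),\qquad
g(t,X,V)=\aL(t)-\alpha\bigl[\OV(X)+V-\vL(t)\bigr].
\]
A state is a point $z=(t,\xi)=(t,X,V)$, and its follower speed is
$v=\vL(t)-V$. The state space, with its relative topology, and the set of
\emph{physical} states are
\[
\Omega=[0,T)\times(0,\infty)\times\RR,\qquad
\Phys=\{z\in\Omega:\ 0\le v\le\vmax\}.
\]

\subsection{The prediction and the closed loop}
The prediction $(\Xi,\Lambda)(s;z)$ from $z=(t,X,V)$ solves
\begin{equation}\label{E:prediction}
\partial_s\Xi=\Lambda,\qquad \partial_s\Lambda=g(s,\Xi,\Lambda),\qquad
(\Xi,\Lambda)(t;z)=(X,V).
\end{equation}
We call a zero of $\Xi(\cdot;z)$ \emph{incoming} if $\Lambda<0$ there.

\begin{definition}[Contact times; regular and grazing states]
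For $z\in\Omega$, let $\sigma(z)$ be the first zero of $\Xi(\cdot;z)$ in
$[t,T]$, or $+\infty$ if there is none. Let $\thi(z)$ be the infimum of the
incoming zeros in $[t,T]$, or $T$ if there is none. Put
\[
\tlo(z)=\min\{\sigma(z),T\},\qquad \tau(z)=\thi(z)-t,
\]
so that $t<\tlo(z)\le\thi(z)\le T$. The state $z$ is \emph{regular}, written
$z\in\Reg$, if $\sigma(z)=+\infty$ or $\sigma(z)$ is incoming. Otherwise it is
\emph{grazing}. In that case both $\Xi$ and $\Lambda$ vanish at $\sigma(z)$.
\end{definition}

The closed loop is
\begin{equation}\label{E:loop}
\dot\xi=F(t,\xi),\qquad
F(t,X,V)=\Bigl(V,\ g(t,X,V)-\frac{\beta V}{\tau(t,X,V)^2}\Bigr).
\end{equation}

\begin{definition}[Solutions]\label{D:solutions}
Let $\xi=(X,V)$ be locally absolutely continuous on an interval $J$, with
$z(t)=(t,\xi(t))\in\Omega$. It is a \emph{Carath\'eodory solution} if
\eqref{E:loop} holds a.e. It is a \emph{Filippov solution} if, for a.e.\ $t$,
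\[
\dot\xi(t)\in\bigcap_{\rho>0}\ \bigcap_{|N|=0}
\overline{\operatorname{co}}\,F\bigl(t,B(\xi(t),\rho)\setminus N\bigr).
\]
A solution \emph{starts at} $z(\min J)$. A Filippov solution is
\emph{non-extendable} if it has no proper extension to the right as a Filippov
solution.
\end{definition}

\section{Well-posedness and impact prevention}

\subsection{The prediction flow}
We use the following form of differentiable dependence
\cite[Ch.~V, Thm.~3.1]{Hartman}. Let $f:\RR\times\RR^n\to\RR^n$ be continuous,
with $D_yf$ continuous and bounded. Then the unique global solution
$\varphi(s;t,y)$ of $\partial_s\varphi=f(s,\varphi)$, $\varphi(t;t,y)=y$, is
$C^1$ in $(s,t,y)$. Moreover, $D_y\varphi$ solves the variational equation, and
\begin{equation}\label{E:first-integral}
\partial_t\varphi(s;t,y)+D_y\varphi(s;t,y)\,f(t,y)=0.
\end{equation}

With the predicted follower speed $\zeta=\vL-\Lambda$, the leader acceleration
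drops out of \eqref{E:prediction}:
\begin{equation}\label{E:speed-form}
\partial_s(\Xi,\zeta)=f(s,\Xi,\zeta),\qquad
f(s,\Xi,\zeta)=\bigl(\vL(s)-\zeta,\ \alpha(\OV(\Xi)-\zeta)\bigr).
\end{equation}
The quoted theorem applies to this $f$, and
$(\Xi,\zeta)(s;z)=\varphi\bigl(s;t,(X,\vL(t)-V)\bigr)$. Since $\vL$ is
Lipschitz, $\Xi$ and $\Lambda$ are locally Lipschitz in $(s,z)$. The
sensitivity
\[
\delta(s;z)=\partial_V\Xi(s;z)=-\partial_{y_2}\varphi_1
\]
is continuous in $(s,z)$. As a function of $s$, it solves
$\delta''+\alpha\delta'+\alpha\OV'(\Xi)\delta=0$ with $\delta(t)=0$ and
$\delta'(t)=1$.

\subsection{The two contact times}

\begin{lemma}[Semicontinuity and regular states]\label{L:times}
On $\Omega$, the function $\tlo$ is lower semicontinuous and $\thi$ is upper
semicontinuous. The set $\Reg$ is open, and on it $\tlo=\thi$ is locally
Lipschitz.
\end{lemma}

\begin{proof}
Fix $z_0=(t_0,X_0,V_0)$. Two facts hold for $z=(t,X,V)$ near $z_0$.
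\begin{enumerate}[label=(\roman*)]
\item If $\Xi(\cdot;z_0)>0$ on $[t_0,b]$, where $b>t_0$, then $\Xi(\cdot;z)>0$
on $[t,b]$. This follows from continuity and compactness.
\item If $s_0>t_0$ is an incoming zero for $z_0$, then $\Xi(\cdot;z)$ has
exactly one zero $\hat s(z)$ in a fixed small interval $(s_0-\rho,s_0+\rho)$.
This zero is incoming and is Lipschitz in $z$. This is the implicit function
theorem for $\varphi_1$.
\end{enumerate}
Fact (i), for all $b\in(t_0,\tlo(z_0))$, gives lower semicontinuity. Fact (ii)
gives $\thi\le\hat s$ near $z_0$. Hence $\limsup_{z\to z_0}\thi(z)$ is at most
every incoming zero $s_0>t_0$, and it is also at most $T$. This is upper
semicontinuity.

Let $z_0\in\Reg$. If $\sigma(z_0)=+\infty$, then by (i) with $b=T$, nearby
states are regular with $\tlo=\thi=T$. Otherwise use (ii) with
$s_0=\sigma(z_0)$ and (i) with $b=s_0-\rho$. Then $\hat s(z)$ is the first zero
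after $t$, so nearby states are regular with $\tlo=\thi=\min\{\hat s,T\}$.
\end{proof}

Being positive and lower semicontinuous, $\tlo(z)-t$ has a positive lower bound
on each compact subset of $\Omega$. Thus $F$ is locally bounded. It is
measurable because $\thi$ is semicontinuous.

\subsection{Reduction to a scalar gain}
A curve $\xi$ as in Definition~\ref{D:solutions} is a \emph{relaxed solution}
if there is a measurable function $\theta$ on $J$, with
$\tlo(z(t))\le\theta(t)\le\thi(z(t))$ for all $t$, such that
\begin{equation}\label{E:relaxed}
\dot X=V,\qquad \dot V=g-kV\quad\text{a.e.},\qquad\text{where }
k(t)=\frac{\beta}{(\theta(t)-t)^2}.
\end{equation}
This is a variant of the Krasovskii regularization, in which only the gain is
relaxed. The gain $k$ is bounded while the graph stays in a compact subset of
$\Omega$, and
\begin{equation}\label{E:gain}
k(t)\ \ge\ \frac{\beta}{\tau(z(t))^2}\ \ge\ \frac{\beta}{(T-t)^2}
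\ \ge\ \frac{\beta}{T^2}.
\end{equation}

\begin{lemma}[One solution class]\label{L:gain}
Every Carath\'eodory solution and every Filippov solution is a relaxed
solution.
\end{lemma}

\begin{proof}
For a Carath\'eodory solution take $\theta(t)=\thi(z(t))$. For the Filippov
case, fix $z=(t,\xi)$ and consider the compact segment
\[
S(z)=\Bigl\{\Bigl(V,\ g(z)-\frac{\beta V}{(\theta-t)^2}\Bigr):\
\tlo(z)\le\theta\le\thi(z)\Bigr\}.
\]
By Lemma~\ref{L:times} and $\tlo\le\thi$, all limit points of $\thi(t,\xi')$ as
$\xi'\to\xi$ lie in $[\tlo(z),\thi(z)]$. Hence
$\operatorname{dist}(F(t,\xi'),S(z))\to0$. The closed
$\varepsilon$-neighbourhoods of $S(z)$ are convex, so the Filippov set at $z$
lies in each of them, and therefore in $S(z)$. Thus $\dot\xi(t)\in S(z(t))$
a.e. Where this holds and $V(t)\ne0$, equation \eqref{E:relaxed} determines
$\theta(t)$, measurably. At all other times put $\theta(t)=\thi(z(t))$.
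\end{proof}

\subsection{Speed bounds, contact, and the horizon}

\begin{proposition}[Safety]\label{P:safety}
Let $\xi$ be a relaxed solution on $[t_\circ,t^*)$ with $z(t_\circ)\in\Phys$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The graph stays in $\Phys$. In particular $|V|\le\vmax$ and
$|g|\le\abar$ along it, and $X(t^*-)$ exists.
\item If $X(t^*-)=0$, then $V^2\le2\abar X$ on a left neighbourhood of $t^*$.
In particular $V(t^*-)=0$.
\item If $t^*=T$, then $V(T-)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By \eqref{E:relaxed} and $X>0$,
\[
\dot v+(\alpha+k)v=\alpha\OV(X)+k\vL\in[0,(\alpha+k)\vmax]\quad\text{a.e.}
\]
With $E(t)=\exp\int_{t_\circ}^t(\alpha+k)$, both $Ev$ and $E(\vmax-v)$ are
nondecreasing. They therefore stay nonnegative.

(b) We first show that, at physical states,
\begin{equation}\label{E:stop}
V<0\ \text{ and }\ V^2>2\abar X\qquad\Longrightarrow\qquad
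\tau\le\ell:=2X/|V|.
\end{equation}
By \eqref{E:speed-form}, $\partial_s\zeta\le\alpha(\vmax-\zeta)$. So for
$s\ge t$ we have $\zeta\le\vmax$, and hence
$\partial_s\Lambda=\aL-\alpha\OV(\Xi)+\alpha\zeta\le\abar$ a.e. Since
$\abar<|V|/\ell$, this gives $\Lambda(t+u)<V(1-u/\ell)\le0$ for $0<u\le\ell$.
Integrating, $\Xi(t+\ell)<X+V\ell/2=0$. There is thus an incoming zero in
$(t,t+\ell)$. Whether or not it exceeds $T$, \eqref{E:stop} follows.

Now put $Q=V^2/X$ and $r=|V|/X$ along the solution. Choose $t_1<t^*$ with
$X\le\beta^2\abar/18$ on $[t_1,t^*)$. At times $t\ge t_1$ with $Q>2\abar$, we
have $|2g/V|\le r$ and $r=\sqrt{Q/X}\ge6/\beta$. At almost all such times,
\[
\frac{d}{dt}\log Q=\frac{2g}{V}-2k-\frac VX\ \le\ r-\frac VX-2k.
\]
If $V>0$, the right side equals $-2k<0$. If $V<0$, then $k\ge\beta r^2/4$ by
\eqref{E:gain} and \eqref{E:stop}, so the right side is at most
$2r-\beta r^2/2\le-r=\dot X/X$. In both cases,
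\begin{equation}\label{E:Q}
\frac{d}{dt}\log Q\ \le\ \min\Bigl\{0,\ \frac{d}{dt}\log X\Bigr\}
\qquad\text{a.e.\ on }\{t\ge t_1:\ Q>2\abar\}.
\end{equation}
If $Q>2\abar$ held throughout $[t_1,t^*)$, then $Q/X$ would be nonincreasing
there. This would force $Q\to0$, a contradiction. So $Q(t_2)\le2\abar$ for some
$t_2\ge t_1$. By \eqref{E:Q}, $\max\{Q,2\abar\}$ is nonincreasing on
$[t_1,t^*)$. Hence $Q\le2\abar$ on $[t_2,t^*)$.

(c) Variation of constants in \eqref{E:relaxed} gives
\[
|V(t)|\le\vmax\exp\Bigl(-\int_u^tk\Bigr)+\abar\,(t-u),
\qquad t_\circ\le u<t<T.
\]
By \eqref{E:gain}, $\int_u^Tk=\infty$. Let $t\uparrow T$ and then
$u\uparrow T$.
\end{proof}

\subsection{Passage through the grazing set}
Along a relaxed solution, let
\[
P(t,s)=\Xi(s;z(t))
\]
be the gap predicted at time $t$ for time $s$. The curve $y=(X,v)$ satisfies
$\dot y=f(t,y)+(0,kV)$ a.e., and $P(t,s)=\varphi_1(s;t,y(t))$ with
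$\varphi\in C^1$. So for each $s$, the function $P(\cdot,s)$ is locally
absolutely continuous. The chain rule and \eqref{E:first-integral} give
\begin{equation}\label{E:drift}
\partial_tP(t,s)=-k(t)\,V(t)\,\delta(s;z(t))\qquad\text{for a.e.\ }t.
\end{equation}

\begin{definition}[Nondegenerate grazing state \cite{MYD}]\label{D:ND}
A grazing state $z_0=(t_0,X_0,V_0)$, with $\sigma_0=\sigma(z_0)$, is
\emph{nondegenerate} if
\begin{enumerate}[label=(ND\arabic*),leftmargin=0.7in]
\item $\sigma_0<T$, and $\aL+\alpha\vL$ has a positive essential infimum on
some neighbourhood of $\sigma_0$;
\item $\delta(\sigma_0;z_0)\ne0$;
\item $(s,\Xi(s;z_0),\Lambda(s;z_0))\in\Reg$ for all $s>\sigma_0$ sufficiently
close to $\sigma_0$;
\item $V_0\ne0$.
\end{enumerate}
\end{definition}

The definition in \cite{MYD} also asks that $-1<v<\vmax+1$ at $z_0$. This is
automatic at physical states.

Fix a nondegenerate $z_0$ and put
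$\varsigma=-\operatorname{sgn}\bigl(V_0\,\delta(\sigma_0;z_0)\bigr)$. There are
$c>0$, an interval $I=[s_-,s_+]$ with $t_0<s_-<\sigma_0<s_+<T$, and a
neighbourhood $U$ of $z_0$, such that for all $z=(t,X,V)\in U$:
\begin{enumerate}[label=(W\arabic*),leftmargin=0.7in]
\item $\Xi(\cdot;z)$ is convex on $I$;
\item $-\varsigma V\delta(s;z)\ge cT^2/\beta$ for $s\in I$;
\item $t<s_-$, and $\Xi(\cdot;z)>0$ on $[t,s_-]$;
\item $z^+:=(s_+,\Xi(s_+;z),\Lambda(s_+;z))$ is regular, and
$z\mapsto\thi(z^+)$ is Lipschitz on $U$.
\end{enumerate}
Indeed, $\partial_s^2\Xi=(\aL+\alpha\vL)-\alpha(\OV(\Xi)+\Lambda)$ a.e., and
the last term is continuous in $(s,z)$ and vanishes at $(\sigma_0,z_0)$. So
(ND1) gives (W1) for small $I$ and $U$. Likewise (ND2), (ND4) and continuity
give (W2). Fix such an $I$, with $z_0^+\in\Reg$ by (ND3). After shrinking $U$,
(W3) holds by continuity and (W4) by Lemma~\ref{L:times}.

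\begin{lemma}[Crossing]\label{L:crossing}
Let $\xi$ be a relaxed solution with graph in $U$ and $z(t_0)=z_0$. Then
$\varsigma\,\partial_tP(t,s)\ge c$ for each $s\in I$ and a.e.\ $t$. Moreover,
$z(t)$ is regular for $t\ne t_0$, and:
\begin{enumerate}[label=\textup{(\alph*)}]
\item if $\varsigma(t-t_0)>0$, then $\theta(t)=\thi(z(t)^+)$;
\item if $\varsigma(t-t_0)<0$, then $s_-<\theta(t)<\sigma_0$, and $P(t,\cdot)$
is positive on $[s_-,\theta(t))$ and negative on $(\theta(t),\sigma_0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The slope bound follows from \eqref{E:drift}, \eqref{E:gain} and (W2). The
function $P(t_0,\cdot)$ is convex on $I$ and vanishes with its derivative at
$\sigma_0$, so it is nonnegative on $I$.

In case (a), $P(t,\cdot)>P(t_0,\cdot)\ge0$ on $I$. By (W3), $P(t,\cdot)$ has no
zero in $[t,s_+]$. The states $z(t)$ and $z(t)^+$ lie on the same prediction,
so they have the same predicted contacts. By (W4), $z(t)$ is regular, and
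$\thi(z(t))=\thi(z(t)^+)$.

In case (b), $P(t,\sigma_0)<P(t_0,\sigma_0)=0<P(t,s_-)$. By convexity,
$P(t,\cdot)$ has exactly one zero in $(s_-,\sigma_0)$, and its slope there is
negative. By (W3) this zero is $\sigma(z(t))$, so $z(t)$ is regular.

In both cases regularity gives $\theta(t)=\tlo(z(t))=\thi(z(t))$.
\end{proof}

\subsection{Local uniqueness by an area estimate}

\begin{proposition}[Forward uniqueness]\label{P:unique}
Let $z_0$ be a regular state or a nondegenerate grazing state. Any two relaxed
solutions $\xi_1,\xi_2$ that start at $z_0$ and are defined beyond $t_0$ agree
on $[t_0,t_0+\eta]$ for some $\eta>0$.
\end{proposition}

\begin{proof}
Write $z_i,\theta_i,P_i$ for the objects attached to $\xi_i$. For small
$\eta>0$ put $J_\eta=(t_0,t_0+\eta]$ and $d=\sup_{J_\eta}|\xi_1-\xi_2|$.
Constants $C$ below do not depend on $\eta$. Near $t_0$, the $V_i$ are bounded
and the $\theta_i-t$ are bounded away from zero. Subtracting the equations
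\eqref{E:relaxed} and integrating therefore gives
\begin{equation}\label{E:contraction}
d\le C\eta\,d+CA,\qquad A=\int_{J_\eta}|\theta_1-\theta_2|\,dt.
\end{equation}
It suffices to prove that $A\le o(1)\,d$ as $\eta\downarrow0$, because
\eqref{E:contraction} then forces $d=0$ for small $\eta$.

Suppose that $z_0$ is regular, or that it is grazing with $\varsigma=1$. By
Lemma~\ref{L:times} or Lemma~\ref{L:crossing}(a), respectively, $\theta_1(t)$
and $\theta_2(t)$ are the values of one Lipschitz function at $z_1(t)$ and
$z_2(t)$. Hence $A\le C\eta\,d$.

Suppose that $z_0$ is grazing with $\varsigma=-1$, so that
Lemma~\ref{L:crossing}(b) applies on $J_\eta$. There
$\tlo(z_i(t))=\theta_i(t)<\sigma_0=\tlo(z_0)$. By lower semicontinuity, both
$\theta_i$ take their values in an interval
$I_\eta=[\sigma_0-\omega,\sigma_0]\subset I$, where $\omega\to0$ as
$\eta\downarrow0$. If $s$ lies between $\theta_1(t)$ and $\theta_2(t)$, then
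$P_1(t,s)P_2(t,s)\le0$. Since $\Xi$ is locally Lipschitz,
\[
|P_1(t,s)|\le|P_1(t,s)-P_2(t,s)|\le Cd.
\]
So the region between the graphs of $\theta_1$ and $\theta_2$, whose area is
$A$, lies in $\{(t,s)\in J_\eta\times I_\eta:|P_1(t,s)|\le Cd\}$. For fixed
$s$, the bound $\partial_tP_1\le-c$ shows that the section of this set has
length at most $2Cd/c$. By Fubini's theorem,
\[
A\le\int_{I_\eta}\bigl|\{t\in J_\eta:|P_1(t,s)|\le Cd\}\bigr|\,ds
\le\frac{2C\omega}{c}\,d.\qedhere
\]
\end{proof}

\subsection{Main theorem}

\begin{theorem}[Well-posedness and safety \cite{MYD}]\label{T:main}
Let Assumption~\ref{A:standing} hold, and let
$z_\circ=(t_\circ,\xi_\circ)\in\Phys$.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item There is a non-extendable Filippov solution of \eqref{E:loop} starting
at $z_\circ$. Every such solution $\xi$ has a domain $[t_\circ,T^*)$ with
$t_\circ<T^*\le T$, and has the following properties.
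  \begin{enumerate}[label=\textup{(\roman*)}]
  \item Its graph lies in $\Phys$, so $0\le v\le\vmax$ and $|V|\le\vmax$.
  \item Either $T^*=T$ or $X(T^*-)=0$. Whenever $X(T^*-)=0$, we have
  $|V|\le\sqrt{2\abar X}$ on a left neighbourhood of $T^*$, and $V(T^*-)=0$.
  \item If $T^*=T$, then $\xi$ has a continuous extension to $[t_\circ,T]$,
  and $V(T)=0$.
  \end{enumerate}
No Filippov solution starting at $z_\circ$ has a contact with negative
relative velocity.
\item Let $\xi$ be as in \textup{(A)}, and assume that all grazing states on
its graph are nondegenerate.
  \begin{enumerate}[label=\textup{(\roman*)}]
  \item The grazing times have no accumulation point in $[t_\circ,T^*)$.
  \item $\xi$ is a Carath\'eodory solution.
  \item Every Filippov or Carath\'eodory solution starting at $z_\circ$ is a
  restriction of $\xi$.
  \end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
(A) Filippov's existence theorem \cite[\S7, Thm.~8]{Filippov} states that a
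measurable, locally bounded field on an open subset of $\RR\times\RR^n$ has a
local Filippov solution through every point. It applies to $F$, extended by
zero to $t<0$. Zorn's lemma gives a non-extendable solution. The domain of any
such solution is open on the right, since otherwise local existence would
extend it.

By Lemma~\ref{L:gain}, Proposition~\ref{P:safety} applies to Filippov
solutions. It gives all the remaining assertions except the alternative in
(ii). Suppose that $T^*<T$ and $X(T^*-)>0$. By (i), the graph lies in a compact
subset of $\Omega$, so $\dot\xi$ is essentially bounded by \eqref{E:relaxed}.
Then $z(t)$ converges to a point of $\Omega$ as $t\uparrow T^*$. Local
existence at that point extends $\xi$, a contradiction.

(B) The grazing times form a closed subset of $[t_\circ,T^*)$ because $\Reg$ is
open, and each is isolated by Lemma~\ref{L:crossing}. This proves (i). Outside
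this countable set $\theta(t)=\thi(z(t))$, so \eqref{E:relaxed} coincides with
\eqref{E:loop}. This proves (ii).

For (iii), let $\tilde\xi$ be a solution of either kind on $J$, starting at
$z_\circ$. It is relaxed by Lemma~\ref{L:gain}. Suppose that it differs from
$\xi$ somewhere in $J\cap[t_\circ,T^*)$, and let $t_0$ be the infimum of such
times. The two solutions agree at $t_0$, where the state is regular or
nondegenerate. Proposition~\ref{P:unique} then contradicts the choice of $t_0$.
Finally, $T^*\in J$ would give $T^*<T$ and $X(T^*-)=\tilde X(T^*)>0$, contrary
to (A)(ii). Hence $J\subset[t_\circ,T^*)$.
\end{proof}

\begin{remark}[What is not proved]
As in \cite{MYD}, a contact with zero relative velocity is not excluded, and
uniqueness is not asserted at degenerate grazing states. The quantitative
regularity and Hamilton--Jacobi estimates of \cite[Sections~4--5]{MYD} are
separate results, which we neither use nor reprove.
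\end{remark}

\section{Conclusions}
For a prescribed leader and physical initial data, impact prevention reduces
to the inequality \eqref{E:Q}. At a nondegenerate graze, the identity
\eqref{E:drift} shows that the predicted gap near the tangency moves in one
direction, at a speed bounded away from zero. This one fact both isolates the
grazing time and bounds the area between two predicted contact times. The
jump and the square-root singularity of the TTC are therefore handled without
any modulus of continuity at the grazing set.

\begin{thebibliography}{10}

\bibitem{Alekseev}
V.~M. Alekseev, \emph{An estimate for the perturbations of the solutions of
ordinary differential equations}, Vestnik Moskov. Univ. Ser. I Mat. Meh.,
no.~2 (1961), pp.~28--36 (in Russian).

\bibitem{Bando}
M.~Bando, K.~Hasebe, A.~Nakayama, A.~Shibata, and Y.~Sugiyama, \emph{Dynamical
model of traffic congestion and numerical simulation}, Phys. Rev. E, 51 (1995),
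pp.~1035--1042.

\bibitem{Bothe}
D.~Bothe, \emph{Wellposedness of the discontinuous ODE associated with
two-phase flows}, arXiv:1905.04560, 2019.

\bibitem{BP}
J.~Breeden and D.~Panagou, \emph{Predictive control barrier functions for
online safety critical control}, arXiv:2204.00208, 2022.

\bibitem{Bressan}
A.~Bressan, \emph{Unique solutions for a class of discontinuous differential
equations}, Proc. Amer. Math. Soc., 104 (1988), pp.~772--778.

\bibitem{BressanShen}
A.~Bressan and W.~Shen, \emph{Uniqueness for discontinuous ODE and conservation
laws}, Nonlinear Anal., 34 (1998), pp.~637--652.

\bibitem{Filippov}
A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand
Sides}, Kluwer, Dordrecht, 1988.

\bibitem{Hartman}
P.~Hartman, \emph{Ordinary Differential Equations}, 2nd ed., SIAM,
Philadelphia, 2002.

\bibitem{LPRL}
R.~L\'opez Pouso and J.~Rodr\'iguez-L\'opez, \emph{Existence and uniqueness of
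Carath\'eodory and Filippov solutions for discontinuous systems of differential
equations}, Electron. J. Qual. Theory Differ. Equ., 2024, no.~50, pp.~1--19.

\bibitem{MYD}
H.~Nick Zinat Matin, Y.~Yeo, and M.~L. Delle Monache, \emph{A discontinuous
time-to-collision feedback: well-posedness, regularity of the collision-time
map, and residual stability of its Hamilton--Jacobi approximations},
arXiv:2611.19679, 2026.

\end{thebibliography}

\end{document}
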